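\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\bQ}{\bar{\hat Q}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Learning with Restricted Boltzmann Machines:\\
A Short Proof of the High-Dimensional Asymptotics}
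\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Restricted Boltzmann Machine (RBM) with finitely many hidden units, trained on spiked covariance data, is a solvable model of unsupervised learning. Xu, Krzakala and Zdeborov\'a showed that when their Approximate Message Passing (AMP) algorithm converges, it reaches an asymptotically stationary point of the likelihood, whose empirical law is the limit of state evolution. Their proof rests on the general theory of AMP. We give a short proof that uses no theorem from that theory. After one Gaussian decomposition of the noise and one law of large numbers, the argument is deterministic: we pass to a subsequence and integrate by parts. No Gram matrix is inverted and no auxiliary iteration is introduced. The same lemma gives the dynamical mean-field equations of gradient descent.
\end{abstract}

\section{Introduction}

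RBMs \cite{Hin02} are two-layer generative models fitted by maximum likelihood. The likelihood is not concave and contains a high-dimensional partition function, so exact descriptions of the trained weights are rare. Xu, Krzakala and Zdeborov\'a \cite{XKZ25} obtained one for a fixed number of hidden units and data from the spiked covariance model \cite{Joh01}. They replace the likelihood by an effective objective and design an algorithm, AMP-RBM, whose fixed points are stationary for that objective. Their main theorem \cite[Theorem~4]{XKZ25} says that the limit of the algorithm is asymptotically stationary for the true likelihood, and gives its joint empirical law with the signal.

The hard part is state evolution (SE), the low-dimensional recursion that tracks the iterates. AMP-RBM is an awkward case for the standard SE theorems. Its data matrix is rectangular and spiked, its iterates are matrices, its denoisers depend on empirical averages, and its covariances may be singular. Each of these features usually calls for its own extension or reduction.

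We avoid these steps as follows. The noise in each iterate has the form $\Xi R$, where $\Xi$ is a tall Gaussian matrix and $R$ is a small matrix of Gram--Schmidt coefficients. The matrix $R$ depends on $\Xi$ in a complicated way and need not converge, but it is bounded. We therefore fix the outcome and take a subsequence along which it converges. The limit law depends only on $R^\top R$, which we know. One integration by parts then produces the Onsager term.

\paragraph{Main results ---}
\begin{itemize}[noitemsep,leftmargin=1.8em]
\item[i)] We prove the main theorem of \cite{XKZ25} (Theorem~\ref{theo:main}), together with the SE on which it rests (Theorem~\ref{theo:SE}), from textbook facts. The limits are almost sure, the numbers of hidden units and of spikes are arbitrary, and no covariance is assumed invertible.
\item[ii)] The lemma behind SE also gives the asymptotics of gradient descent \cite[Theorem~5]{XKZ25} in one paragraph (Theorem~\ref{theo:GD}).
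\item[iii)] We correct two points in \cite{XKZ25}. The effective objective is accurate only for delocalized weights (Remark~\ref{rem:deloc}), and we prove that the limit of AMP-RBM is delocalized. Also, the gradient in the main theorem must be that of the log-likelihood per sample (Remark~\ref{rem:norm}).
\end{itemize}

\paragraph{Related works ---}
The model, the algorithm, the limiting equations and the fixed point computation are due to \cite{XKZ25}. There SE is deduced from a general AMP theorem \cite{ZWF24}, by a sketched comparison with an iteration whose denoisers are deterministic.

Gaussian conditioning for AMP goes back to \cite{Bol14,BM11}, and \cite{JM13} treats matrix iterates. These proofs regress each iterate on all earlier ones. They therefore track covariances between different times and invert Gram matrices. Singular covariances are then reached by perturbing the algorithm and removing the perturbation; see \cite{BMN20} and, recently, \cite[Appendix~B]{DK26}. Rigorous mean-field equations for gradient methods appear in \cite{CCM21,GTM24}.

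Closest to our proof are the arguments that use adaptive orthonormal directions. Lu \cite{Lu21} uses them to simulate dynamics on Gaussian matrices. Li and Wei \cite{LW22} write rank-one symmetric AMP iterates as combinations of independent Gaussian vectors with random coefficients. They control the residuals, including the error in the integration by parts, by estimates uniform in these coefficients. Reeves \cite{Ree25} gives a self-contained coupling proof of SE for symmetric matrices, the simplest general proof we know. It assumes deterministic update maps and a positive definite covariance across times. It builds a comparison process from the Cholesky factor of that covariance, and returns to the algorithm by concentration and stability bounds.

Our Lemma~\ref{lem:rank} is a rectangular form of the decomposition in these three works, in particular of Reeves's coupling identity, and we claim no novelty for it. Splitting a product into a Gaussian part and a derivative correction is also familiar from tensor programs \cite{Yan20}. The simplification is the subsequence proof of Lemma~\ref{lem:rule}, applied to the actual iterates. It removes the positive definiteness assumption, the perturbation step, the comparison process and the stability bound, and for AMP-RBM it involves only one-time covariances. In exchange it gives no rate of convergence, unlike \cite{LW22,Ree25}.

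\section{Settings}

The RBM has visible units $v\in\R^d$ with prior $P_v^{\otimes d}$, hidden units $h\in\R^k$ with prior $P_h$, and weights $W\in\R^{d\times k}$. As in \cite[Section~5]{XKZ25}, there are no biases. For data $X\in\R^{n\times d}$ with rows $x_\mu$, the log-likelihood is
\begin{equation}
\log\cL(W)=\sum_{\mu=1}^n\log\E_h\,e^{x_\mu^\top Wh/\sqrt d}-n\log\cZ(W),
\qquad \cZ(W)=\E_{v,h}\,e^{v^\top Wh/\sqrt d}.
\label{eq:L}
\end{equation}
Unless stated otherwise, limits are taken as $d\to\infty$, with $n/d\to\alpha\in(0,\infty)$ and $k$ fixed.

Functions of a vector act on matrices row by row, and $\nabla\phi$ is the Jacobian when $\phi$ is vector-valued. A standard Gaussian matrix has independent $\cN(0,1)$ entries. For matrices $O,O'$ with $N$ rows and a fixed number of columns, we put $\|O\|_\av=\|O\|_F/\sqrt N$ and write
\begin{itemize}[noitemsep]
\item $O\approx O'$ if $\|O-O'\|_\av\to0$;
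\item $O\Rightarrow\mathsf o$ if the empirical law of the rows of $O$ converges to the law of the random vector $\mathsf o$ in the quadratic Wasserstein distance.
\end{itemize}
This distance is a complete metric on laws with a finite second moment. Convergence in it is equivalent to weak convergence together with convergence of the second moment. It is also equivalent to convergence of the integrals of all continuous functions of at most quadratic growth \cite[Definition~6.8, Theorems~6.9 and~6.18]{Vil09}. These functions include the pseudo-Lipschitz test functions of order two used in \cite{XKZ25}. The distance between the empirical laws of $O$ and $O'$ is at most $\|O-O'\|_\av$, so $\Rightarrow$ is preserved by $\approx$. It is also preserved by Lipschitz maps of the rows.

\section{The effective objective in high dimension}

\begin{assumption}\label{ass:prior}
The priors $P_v$ and $P_h$ have bounded support, and $P_v$ has mean $0$ and variance $1$.
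\end{assumption}

Put $Q(W)=W^\top W/d$ and
\[
\eta_1(y)=\log\E_h\,e^{\sqrt\alpha\,h^\top y},\qquad
\eta_2(Q)=\log\E_h\,e^{h^\top Qh/2}.
\]
Both functions are smooth, and the matrix $\nabla\eta_2(Q)$ is symmetric. Since $h$ is bounded, $\nabla\eta_1$ is bounded and Lipschitz. The effective objective and its gradient are
\begin{align}
\log\tilde\cL(W)&=\sum_{\mu=1}^n\eta_1\big(W^\top x_\mu/\sqrt n\big)-n\eta_2(Q(W)),\notag\\
\nabla\log\tilde\cL(W)&=\frac1{\sqrt n}X^\top\nabla\eta_1\Big(\frac{XW}{\sqrt n}\Big)-\frac{2n}{d}\,W\nabla\eta_2(Q(W)).
\label{eq:gradeff}
\end{align}

\begin{theorem}\label{theo:loss}
Let Assumption~\ref{ass:prior} hold. If $\|W\|_\av$ is bounded and the rows of $W$ satisfy $\max_i\|w_i\|/\sqrt d\to0$, then
\[
\log\cZ(W)-\eta_2(Q(W))\to0,\qquad d\,\nabla\log\cZ(W)\approx2W\nabla\eta_2(Q(W)).
\]
In particular, if $n=\alpha d$, then $d^{-1}|\log\cL-\log\tilde\cL|\to0$ and $\nabla\log\cL\approx\nabla\log\tilde\cL$ at $W$, for arbitrary data.
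\end{theorem}

The proof, which also allows biases, is in Appendix~\ref{app:loss}.

\begin{remark}\label{rem:deloc}
The condition on $\max_i\|w_i\|$ is absent from \cite[Theorem~1]{XKZ25}, but it is needed. For $k=1$ and uniform priors on $\{\pm1\}$,
\[
\eta_2(Q(W))-\log\cZ(W)=\sum_{i=1}^d\big(s_i^2/2-\log\cosh s_i\big),\qquad s=W/\sqrt d.
\]
Every term is nonnegative and increasing in $|s_i|$, so the sum tends to zero only if $\max_i|s_i|\to0$.
\end{remark}

\section{Spiked covariance data}

The data are
\begin{equation}
X=\frac1{\sqrt d}\,U^*\Lambda W^{*\top}+G,
\label{eq:X}
\end{equation}
where $U^*\in\R^{n\times r}$, $W^*\in\R^{d\times r}$, $\Lambda$ is a fixed diagonal $r\times r$ matrix, and $G$ is standard Gaussian. Algorithms start from a matrix $V\in\R^{d\times k}$, which may be correlated with $W^*$. The noise $G$ is independent of $\cS=(U^*,W^*,V)$. The rows of $U^*$ and of $(W^*,V)$ are taken from i.i.d.\ sequences of copies of square-integrable vectors $\su^*$ and $(\sw^*,\sv)$. We use this only through the strong law of large numbers: almost surely,
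\begin{equation}
U^*\Rightarrow\su^*,\qquad(W^*,V)\Rightarrow(\sw^*,\sv).
\label{eq:side}
\end{equation}

All the limit laws below come from two Gaussian channels. Let $\Gamma=\sqrt\alpha\,\Lambda$. For square-integrable vectors $\sw$ and $\su$ of any dimension, defined jointly with $\sw^*$ and $\su^*$ respectively, set
\begin{equation}
\begin{aligned}
\sy[\sw]&=\alpha^{-1}\E[\sw\sw^{*\top}]\,\Gamma\su^*+\cN\big(0,\alpha^{-1}\E[\sw\sw^\top]\big),\\
\sz[\su]&=\E[\su\su^{*\top}]\,\Gamma\sw^*+\cN\big(0,\E[\su\su^\top]\big).
\end{aligned}
\label{eq:channel}
\end{equation}
The Gaussian terms are independent of $(\su^*,\sw^*,\sv)$ and may be degenerate.

\section{Main theorems}\label{sec:main}

\paragraph{AMP-RBM ---}
Let $\gamma\sim\cN(0,I_k)$ be independent of $(\su^*,\sw^*)$, and take $\sv=M_1\sw^*+\Sigma_1^{1/2}\gamma$ with $M_1\in\R^{k\times r}$ and $\Sigma_1\succeq0$. Fix a damping parameter $\zeta\in[0,1)$. The algorithm of \cite{XKZ25} starts from $Z^1=V$, $U^0=0$, $C_0=0$, $\hat Q_1=I/2$ and iterates
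\begin{equation}
\begin{aligned}
W^t&=f(Z^t,\hat Q_t,C_{t-1}),& B_t&=-\tfrac dn\,(2\hat Q_t+C_{t-1})^{-1},\\
Y^t&=\tfrac1{\sqrt n}XW^t-U^{t-1}B_t^\top,\\
U^t&=g(Y^t,B_t),& C_t&=\tfrac1n\textstyle\sum_{\mu}\nabla g(y^t_\mu,B_t),\\
Z^{t+1}&=\tfrac1{\sqrt n}X^\top U^t-W^tC_t^\top,\qquad&
\hat Q_{t+1}&=\zeta\hat Q_t+(1-\zeta)\nabla\eta_2(Q(W^t)).
\end{aligned}
\label{eq:AMP}
\end{equation}
Here $f(z,\hat Q,C)=-(2\hat Q+C)^{-1}z$, and $\nabla g$ is the Jacobian in the first argument. The denoiser $g$ comes from a proximal problem, of which we need only the first-order condition
\begin{equation}
g(y,B)=-\alpha^{-1}\nabla\eta_1\big(y+Bg(y,B)\big).
\label{eq:g}
\end{equation}
The SE starts from $M_1$, $\Sigma_1$, $\bar C_0=0$, $\bQ_1=I/2$ and reads
\begin{equation}
\begin{aligned}
\sw_t&=f\big(M_t\sw^*+\Sigma_t^{1/2}\gamma,\ \bQ_t,\ \bar C_{t-1}\big),\qquad&
\bar B_t&=-\alpha^{-1}(2\bQ_t+\bar C_{t-1})^{-1},\\
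\su_t&=g(\sy[\sw_t],\bar B_t),& \bar C_t&=\E\,\nabla g(\sy[\sw_t],\bar B_t),\\
M_{t+1}&=\E[\su_t\su^{*\top}]\,\Gamma,\quad\Sigma_{t+1}=\E[\su_t\su_t^\top],\quad&
\bQ_{t+1}&=\zeta\bQ_t+(1-\zeta)\nabla\eta_2\big(\E[\sw_t\sw_t^\top]\big).
\end{aligned}
\label{eq:SE}
\end{equation}
The following regularity is assumed in \cite[Theorem~3]{XKZ25}. Their main theorem is deduced from that result and inherits the hypothesis.

\begin{assumption}\label{ass:reg}
For each $t$, the matrix $2\bQ_t+\bar C_{t-1}$ is invertible, and there is a constant $L$ such that
\[
\|g(y,B)-g(y',B')\|\le L\|y-y'\|+L(1+\|y\|)\|B-B'\|_F
\]
for all $y,y'$ and all $B,B'$ in a neighborhood of $\bar B_t$.
\end{assumption}

An expression in \eqref{eq:AMP} that is undefined at some finite $d$ is set to zero. The proof shows that, for each $t$, this happens for only finitely many $d$.

\begin{theorem}\label{theo:SE}
Under Assumptions~\ref{ass:prior} and~\ref{ass:reg}, almost surely, for every $t\ge1$,
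\[
(W^*,W^t)\Rightarrow(\sw^*,\sw_t),\qquad(U^*,U^t)\Rightarrow(\su^*,\su_t),\qquad
(B_t,C_t,\hat Q_t)\to(\bar B_t,\bar C_t,\bQ_t).
\]
\end{theorem}

This is proved in Appendix~\ref{app:SE}, from the two lemmas of Appendix~\ref{app:general}.

\paragraph{Asymptotics of the stationary points ---}
The last hypothesis is \cite[Assumption~2]{XKZ25}: all outputs of the algorithm converge, uniformly in the dimension. For the $k\times k$ outputs, $\|\cdot\|_\av$ is a fixed multiple of the Frobenius norm.

\begin{assumption}\label{ass:conv}
Almost surely, for all large $d$, the iteration \eqref{eq:AMP} converges to a fixed point, and each of its variables $O_t$ satisfies $\lim_{t\to\infty}\limsup_{d\to\infty}\|O_t-O_\infty\|_\av=0$. The limit of $W^t$ is denoted by $\hat W$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~4]{XKZ25}}]\label{theo:main}
Under Assumptions~\ref{ass:prior}--\ref{ass:conv}, the matrices $M_t,\Sigma_t,\bQ_t,\bar C_t$ have limits $M_\infty,\Sigma_\infty,\bQ_\infty,\bar C_\infty$ as $t\to\infty$, and $2\bQ_\infty+\bar C_\infty$ is invertible. Almost surely,
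\begin{equation}
\lim_{d\to\infty}\Big\|\sqrt d\;\nabla\Big(\frac1n\log\cL\Big)(\hat W)\Big\|_F=0,
\label{eq:stationary}
\end{equation}
and, for every continuous $\psi$ of at most quadratic growth,
\begin{equation}
\lim_{d\to\infty}\frac1d\sum_{i=1}^d\psi(w_i^*,\hat w_i)
=\E\,\psi\Big(\sw^*,\ f\big(M_\infty\sw^*+\Sigma_\infty^{1/2}\gamma,\ \bQ_\infty,\ \bar C_\infty\big)\Big).
\label{eq:law}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It uses the law of the noise only through Theorem~\ref{theo:SE} and the bound $\|X\|_\op=O(\sqrt d)$. In \cite[Appendix~C]{XKZ25}, SE is transferred to non-Gaussian data under a further assumption, by citing universality results. We do not revisit that separate step.

\begin{remark}\label{rem:norm}
In \cite{XKZ25}, \eqref{eq:stationary} is printed without the factor $1/n$. The estimate from which it is derived there, in Appendix~B.1, has the normalization of \eqref{eq:stationary}, and the factor cannot be dropped. Take the example of Remark~\ref{rem:deloc} with $n=\alpha d$. At a stationary point of $\tilde\cL$ we have $\sqrt d\,\nabla\log\cL=n(s-\tanh s)$. If $\max_i|s_i|\to0$ and $\|s\|^2\to q$, Jensen's inequality gives
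\[
n\|s-\tanh s\|=\big(\tfrac13+o(1)\big)\,n\Big(\sum_is_i^6\Big)^{1/2}\ge\tfrac13\alpha q^{3/2}-o(1).
\]
So in this example the unnormalized statement fails whenever the limiting weights are nonzero.
\end{remark}

\paragraph{Asymptotics of gradient descent ---}
We reuse the letters $W^t,\sw_t,\su_t$ for gradient descent on $-\log\tilde\cL$, with step size $\kappa$ and any initialization $W^1=V$ satisfying \eqref{eq:side}:\footnote{The factor $2$ comes from \eqref{eq:gradeff}. It is omitted in the corresponding display of \cite{XKZ25}, and the proof is the same for either constant.}
\begin{equation}
U^t=\nabla\eta_1\Big(\frac{XW^t}{\sqrt n}\Big),\qquad
W^{t+1}=W^t+\kappa\Big(\frac{X^\top U^t}{\sqrt n}-2\alpha W^t\nabla\eta_2(Q(W^t))\Big).
\label{eq:GD}
\end{equation}
The mean-field process starts from $\sw_1=\sv$ and is defined by
\begin{equation}
\begin{aligned}
\su_t&=\nabla\eta_1\Big(\sy_t+\sum_{s<t}B_{ts}\su_s\Big),&
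B_{ts}&=\frac1\alpha\,\E\frac{\partial\sw_t}{\partial\sz_s},\\
\sw_{t+1}&=\sw_t+\kappa\Big(\sz_t+\sum_{s\le t}C_{ts}\sw_s-2\alpha\nabla\eta_2\big(\E[\sw_t\sw_t^\top]\big)\sw_t\Big),\qquad&
C_{ts}&=\E\frac{\partial\su_t}{\partial\sy_s},
\end{aligned}
\label{eq:DMFT}
\end{equation}
where $(\sy_1,\dots,\sy_t)=\sy[(\sw_1,\dots,\sw_t)]$ and $(\sz_1,\dots,\sz_t)=\sz[(\su_1,\dots,\su_t)]$. Unrolling the recursion gives $\su_t=a_t(\sy_1,\dots,\sy_t)$ and $\sw_t=b_t(\sz_1,\dots,\sz_{t-1},\sv)$ for Lipschitz $C^1$ maps $a_t,b_t$. The derivatives in \eqref{eq:DMFT} are those of these maps.

\begin{theorem}[{\cite[Theorem~5]{XKZ25}}]\label{theo:GD}
Under Assumption~\ref{ass:prior}, almost surely $(W^*,W^t)\Rightarrow(\sw^*,\sw_t)$ for every $t$. Suppose also that $\lim_{t\to\infty}\limsup_{d\to\infty}\|W^t-\hat W\|_\av=0$ almost surely. Then the laws of $(\sw^*,\sw_t)$ have a Wasserstein limit, and the empirical law of $(W^*,\hat W)$ converges to it almost surely in the same distance.
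\end{theorem}

The proof is in Appendix~\ref{app:GD}.

\appendix

\section{Proof of Theorem~\ref{theo:loss}}\label{app:loss}

\begin{proof}
Let $K(x)=\log\E\,e^{xv_1}$. By Assumption~\ref{ass:prior}, $K(x)=x^2/2+o(x^2)$ and $K'(x)=x+o(x)$ as $x\to0$. Put $s=Wh/\sqrt d\in\R^d$ and $\tilde\cZ(W)=e^{\eta_2(Q(W))}$. Integrating out $v$ gives
\begin{align*}
\cZ&=\E_h\,e^{\sum_iK(s_i)},&\sqrt d\,\nabla\cZ&=\E_h\big[e^{\sum_iK(s_i)}K'(s)h^\top\big],\\
\tilde\cZ&=\E_h\,e^{\|s\|^2/2},&\sqrt d\,\nabla\tilde\cZ&=\E_h\big[e^{\|s\|^2/2}\,sh^\top\big].
\end{align*}
Uniformly over the support of $P_h$, we have $\|s\|=O(1)$ and $\max_i|s_i|\to0$. Hence $\sum_iK(s_i)=\|s\|^2/2+o(1)$ and $\|K'(s)-s\|=o(1)$, again uniformly. So the quantities in the first line differ from those in the second by $o(1)$ in Frobenius norm. Those in the second are bounded, and $\tilde\cZ\ge1$. It follows that $\log\cZ-\log\tilde\cZ\to0$ and $\sqrt d\,\|\nabla\log\cZ-\nabla\log\tilde\cZ\|_F\to0$. These are the two claims, since $d\,\nabla\log\tilde\cZ=2W\nabla\eta_2(Q(W))$. For $n=\alpha d$ we have $\log\cL-\log\tilde\cL=n(\log\tilde\cZ-\log\cZ)$, which gives the last statement.
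\end{proof}

Biases need no new argument. A visible bias is one more column of $W$, attached to a hidden unit frozen at $1$. A bounded hidden bias $b$ inserts into each expectation a factor $e^{b^\top h}$, which is bounded away from $0$ and $\infty$.

\section{Proofs in Section~\ref{sec:main}}

\subsection{General iterations}\label{app:general}

Fix a horizon $T$, put $m=kT$, and let $n,d\ge m$. Consider a list $W^1,U^1,\dots,W^T,U^T$ with $W^t\in\R^{d\times k}$ and $U^t\in\R^{n\times k}$. Suppose that each term is a measurable function of $\cS$ and of the products $GW^s$, $G^\top U^s$ of the terms before it. By \eqref{eq:X}, both \eqref{eq:AMP} and \eqref{eq:GD} produce such a list. Let $D$ be an $m\times m$ standard Gaussian matrix, independent of everything so far and the same for all $d$.

\begin{lemma}\label{lem:rank}
There are $A\in\R^{d\times m}$ and $F\in\R^{n\times m}$ with orthonormal columns, satisfying $AA^\top W^t=W^t$ and $FF^\top U^t=U^t$ for $t\le T$, and matrices $\Xi\in\R^{n\times m}$ and $H\in\R^{d\times m}$, such that
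\begin{equation}
G=\Xi A^\top+FH^\top-FDA^\top+(I-FF^\top)\,G\,(I-AA^\top).
\label{eq:rank}
\end{equation}
Moreover, with $\xi\sim\cN(0,I_m)$ independent of $(\su^*,\sw^*,\sv)$, almost surely
\begin{equation}
(U^*,\Xi)\Rightarrow(\su^*,\xi),\qquad(W^*,V,H)\Rightarrow(\sw^*,\sv,\xi).
\label{eq:LLN}
\end{equation}
\end{lemma}

\begin{proof}
Apply Gram--Schmidt to the columns of $W^1,\dots,W^T$. If a column lies in the current span, use instead the first coordinate vector outside that span. This gives $A=(A_1,\dots,A_T)$, in blocks of $k$ columns. Build $F=(F_1,\dots,F_T)$ from the $U^t$ in the same way. Put
\[
\Pi_t=I-\sum_{s\le t}A_sA_s^\top,\quad\Pi'_t=I-\sum_{s\le t}F_sF_s^\top,\quad
\Xi^\circ_t=\Pi'_{t-1}GA_t,\quad H^\circ_t=\Pi_tG^\top F_t.
\]
Then
\begin{equation}
\Pi'_{t-1}G\,\Pi_{t-1}=\Xi^\circ_tA_t^\top+\Pi'_{t-1}G\,\Pi_t,\qquad
\Pi'_{t-1}G\,\Pi_t=F_tH_t^{\circ\top}+\Pi'_tG\,\Pi_t.
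\label{eq:split}
\end{equation}

Reveal $\cS,\Xi^\circ_1,H^\circ_1,\Xi^\circ_2,\dots$ in this order. At each stage, $G$ is a sum of known terms and a remainder $\Pi'G\,\Pi$. The remainder contributes nothing to the products taken so far, so the next block $A_t$ or $F_t$ is known. We claim that, given the past, the remainder has the law of $\Pi'G'\Pi$, where $G'$ is an independent copy of $G$. This holds at the start. It persists because each identity in \eqref{eq:split} splits the remainder into its projections on two known orthogonal subspaces, and such Gaussian projections are independent. In particular, given the past, the columns of $\Xi^\circ_t$ are i.i.d.\ $\cN(0,\Pi'_{t-1})$, and those of $H^\circ_t$ are i.i.d.\ $\cN(0,\Pi_t)$.

Fill in the missing directions with the $k\times k$ blocks of $D$:
\[
\Xi_t=\Xi^\circ_t+\sum_{s<t}F_sD_{st},\qquad H_t=H^\circ_t+\sum_{s\le t}A_sD_{ts}^\top.
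\]
Every block of $D$ is used exactly once. So each of $\Xi_1,H_1,\Xi_2,\dots$ is standard Gaussian given $\cS$ and its predecessors. Thus $\Xi=(\Xi_1,\dots,\Xi_T)$ and $H=(H_1,\dots,H_T)$ are standard Gaussian and independent of $\cS$. Summing \eqref{eq:split} over $t$ gives \eqref{eq:rank}.

Let $\psi$ be bounded and continuous, and let $\xi_\mu$ be the rows of $\Xi$. Hoeffding's inequality given $\cS$ and the Borel--Cantelli lemma show that $\frac1n\sum_\mu[\psi(u^*_\mu,\xi_\mu)-\E_\xi\psi(u^*_\mu,\xi)]\to0$ almost surely. Countably many $\psi$ determine weak convergence, so \eqref{eq:side} gives the first limit in \eqref{eq:LLN} in the weak sense. The second moments converge too, because $\|\Xi\|_F^2/n\to m$ almost surely by the chi-square tail bound. The same argument applies to $H$.
\end{proof}

\emph{From now on we fix an outcome for which \eqref{eq:LLN} holds.} All matrices are then deterministic sequences indexed by $d$, and $\E$ acts only on the limiting random vectors. Define
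\[
\Phi=\frac1{\sqrt n}\Big(\frac{U^*\Lambda W^{*\top}}{\sqrt d}+\Xi A^\top\Big),\qquad
\Psi=\frac1{\sqrt n}\Big(\frac{W^*\Lambda U^{*\top}}{\sqrt d}+HF^\top\Big).
\]
The next lemma says that $\Phi$ and $\Psi$ realize the channels \eqref{eq:channel}, and that $X/\sqrt n$ and $X^\top/\sqrt n$ differ from them by Onsager terms.

\begin{lemma}\label{lem:rule}
Let $W$ consist of some of $W^1,\dots,W^T$ placed side by side, and let $U$ consist of some of $U^0=0,U^1,\dots,U^T$. Let $t\le T$, and let $\phi$ be Lipschitz and $C^1$.
\begin{itemize}[leftmargin=2em]
\item[(a)] If $(W^*,W)\Rightarrow(\sw^*,\sw)$, then $(U^*,\Phi W)\Rightarrow(\su^*,\sy[\sw])$. If in addition $U^t\approx\phi(\Phi W)$, then
\[
X^\top U^t/\sqrt n\approx\Psi U^t+W\,\E\big[\nabla\phi(\sy[\sw])\big]^\top.
\]
\item[(b)] If $(U^*,U)\Rightarrow(\su^*,\su)$, then $(W^*,V,\Psi U)\Rightarrow(\sw^*,\sv,\sz[\su])$. If in addition $W^t\approx\phi(\Psi U,V)$, then
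\[
XW^t/\sqrt n\approx\Phi W^t+\alpha^{-1}U\,\E\big[\nabla_z\phi(\sz[\su],\sv)\big]^\top.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $R=A^\top W/\sqrt n$ and $M=\alpha^{-1}\E[\sw\sw^{*\top}]\Gamma$. Then
\[
W=\sqrt n\,AR,\qquad R^\top R=W^\top W/n\to\alpha^{-1}\E[\sw\sw^\top],\qquad
\Phi W\approx U^*M^\top+\Xi R.
\]
The matrix $R$ has fixed size and is bounded. Every subsequence therefore has a further subsequence along which $R$ converges, say to $R_0$, and it suffices to prove the claims along the latter. There \eqref{eq:LLN} gives
\[
(U^*,\Xi,\Phi W)\Rightarrow(\su^*,\xi,\sy),\qquad\sy=M\su^*+R_0^\top\xi.
\]
Since $R_0^\top R_0=\alpha^{-1}\E[\sw\sw^\top]$, the pair $(\su^*,\sy)$ has the law of $(\su^*,\sy[\sw])$, whatever $R_0$ is. This is the first claim.

Now let $U^t\approx\phi(\Phi W)$ and $J=\E\nabla\phi(\sy[\sw])$. Gaussian integration by parts in $\xi$ gives
\[
\Xi^\top U^t/n\to\E[\xi\,\phi(\sy)^\top]=R_0J^\top,\qquad\text{so}\qquad\Xi^\top U^t/n=RJ^\top+o(1).
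\]
The last term of \eqref{eq:rank} does not contribute to $G^\top U^t$. Hence
\[
\frac{X^\top U^t}{\sqrt n}-\Psi U^t
=\sqrt n\,A\,\frac{\Xi^\top U^t}{n}-\frac{AD^\top F^\top U^t}{\sqrt n}
\approx\sqrt n\,ARJ^\top=WJ^\top,
\]
because the term containing $D$ has Frobenius norm at most $\|D\|_\op\|U^t\|_\av=O(1)$.

(b) Exchange the two sides, and carry $V$ along with $W^*$. Now $R=F^\top U/\sqrt n$ satisfies $R^\top R\to\E[\su\su^\top]$, and $\Psi U\approx W^*M^\top+HR$ with $M=\E[\su\su^{*\top}]\Gamma$. The same argument gives the first claim, and $H^\top W^t/d=RJ^\top+o(1)$ with $J=\E\nabla_z\phi(\sz[\su],\sv)$. Therefore
\[
\frac{XW^t}{\sqrt n}-\Phi W^t\approx\frac d{\sqrt n}\,F\,\frac{H^\top W^t}{d}\approx\frac dn\,UJ^\top\approx\alpha^{-1}UJ^\top.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{theo:SE}}\label{app:SE}

\begin{proof}
We first check that $\nabla g(y,B)$ exists and is jointly continuous for $B$ near $\bar B_t$. The matrix $S=\alpha^{-1}\nabla^2\eta_1(y+Bg(y,B))$ is jointly continuous. The Lipschitz map $g(\cdot,B)$ is differentiable at almost every $y$, and there \eqref{eq:g} gives $\nabla g=-S(I+B\nabla g)$. Thus $(I+BS)(I+B\nabla g)=I$, so $I+BS$ has an inverse of norm at most $1+L\|B\|_\op$. By continuity it has one at every $y$. The weak derivative $\nabla g=-S(I+BS)^{-1}$ is therefore jointly continuous, and so it is a classical derivative. It is bounded by $L$.

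We prove by induction on $t\le T$ that
\begin{equation}
\hat Q_t\to\bQ_t,\qquad B_t\to\bar B_t,\qquad(W^*,W^t)\Rightarrow(\sw^*,\sw_t),\qquad Y^t\approx\Phi W^t.
\label{eq:ind}
\end{equation}
For $t=1$ we have $W^1=-V$. The first three claims are immediate, and the last is Lemma~\ref{lem:rule}(b) with $U=U^0=0$.

Assume \eqref{eq:ind} for some $t<T$. Lemma~\ref{lem:rule}(a) with $W=W^t$ gives $(U^*,Y^t)\Rightarrow(\su^*,\sy[\sw_t])$. By Assumption~\ref{ass:reg}, and since $\nabla g$ is bounded and jointly continuous,
\begin{equation}
U^t\approx g(\Phi W^t,\bar B_t),\qquad(U^*,U^t)\Rightarrow(\su^*,\su_t),\qquad C_t\to\bar C_t.
\label{eq:half}
\end{equation}
The second part of Lemma~\ref{lem:rule}(a) now gives $X^\top U^t/\sqrt n\approx\Psi U^t+W^t\bar C_t^\top$. The algorithm subtracts $W^tC_t^\top$, so $Z^{t+1}\approx\Psi U^t$.

Next, $Q(W^t)\to\E[\sw_t\sw_t^\top]$. Hence $\hat Q_{t+1}\to\bQ_{t+1}$ and $B_{t+1}\to\bar B_{t+1}$, and so $W^{t+1}\approx\phi(\Psi U^t)$ with $\phi(z)=\alpha\bar B_{t+1}z$. Apply Lemma~\ref{lem:rule}(b) with $U=U^t$, noting that $\sz[\su_t]=M_{t+1}\sw^*+\Sigma_{t+1}^{1/2}\gamma$. We get
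\[
(W^*,W^{t+1})\Rightarrow(\sw^*,\sw_{t+1}),\qquad XW^{t+1}/\sqrt n\approx\Phi W^{t+1}+U^t\bar B_{t+1}^\top.
\]
The algorithm subtracts $U^tB_{t+1}^\top$, so $Y^{t+1}\approx\Phi W^{t+1}$. This closes the induction.

Almost surely \eqref{eq:LLN} holds for all horizons $T$ at once. Then \eqref{eq:ind} and \eqref{eq:half} prove the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}\label{app:main}

\begin{proof}
\emph{Step 1: exchange of limits.}
In a complete metric space, suppose that $p_{t,d}\to p_t$ as $d\to\infty$, and that $\varepsilon_t=\limsup_d\dist(p_{t,d},p_{\infty,d})$ tends to zero. Then $\dist(p_s,p_t)\le\varepsilon_s+\varepsilon_t$, so $p_t$ has a limit $p$. Also $\limsup_d\dist(p_{\infty,d},p)\le\varepsilon_t+\dist(p_t,p)$ for every $t$, so $p_{\infty,d}\to p$.

By Theorem~\ref{theo:SE} and Assumption~\ref{ass:conv}, this applies to $(B_t,C_t,\hat Q_t)$ and to the empirical laws of $(U^*,U^t)$ and $(W^*,W^t)$. The first application shows that $\bar B_t,\bar C_t,\bQ_t$ converge. Passing to the limit in $\alpha\bar B_t(2\bQ_t+\bar C_{t-1})=-I$ shows that $2\bQ_\infty+\bar C_\infty$ is invertible. The second shows that the second moments of $(\su^*,\su_t)$ converge, and hence so do $M_t$ and $\Sigma_t$. The third shows that the empirical law of $(W^*,\hat W)$ converges to the limit of the laws of $(\sw^*,\sw_t)$. By the formula for $\sw_t$ in \eqref{eq:SE}, this is \eqref{eq:law}.

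\emph{Step 2: the fixed point equation.}
Drop the time index at the fixed point of \eqref{eq:AMP}. Since $Y+UB^\top=X\hat W/\sqrt n$, equation \eqref{eq:g} gives $U=-\alpha^{-1}\nabla\eta_1(X\hat W/\sqrt n)$. Since $Z=-\hat W(2\hat Q+C)^\top$, we have $X^\top U/\sqrt n=Z+\hat WC^\top=-2\hat W\hat Q^\top$. Finally $\hat Q=\nabla\eta_2(Q(\hat W))$, because $\zeta<1$. Together these give
\begin{equation}
\frac1{\sqrt n}X^\top\nabla\eta_1\Big(\frac{X\hat W}{\sqrt n}\Big)=2\alpha\,\hat W\nabla\eta_2(Q(\hat W)).
\label{eq:fixed}
\end{equation}
When $n=\alpha d$, this says exactly that $\nabla\log\tilde\cL(\hat W)=0$.

\emph{Step 3: the true likelihood.}
For every $c>0$,
\[
\frac1d\max_i\|\hat w_i\|^2\le\frac cd+\frac1d\sum_i\big(\|\hat w_i\|^2-c\big)_+.
\]
By \eqref{eq:law}, the right side tends to zero as $d\to\infty$ and then $c\to\infty$. Also by \eqref{eq:law}, $\|\hat W\|_\av$ is bounded. So Theorem~\ref{theo:loss} applies to $\hat W$.

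Put $\rho=\sqrt{n/(\alpha d)}$, which tends to $1$. Differentiating \eqref{eq:L} gives
\[
\nabla\log\cL(\hat W)=\frac\rho{\sqrt n}X^\top\nabla\eta_1\Big(\frac{\rho X\hat W}{\sqrt n}\Big)-n\nabla\log\cZ(\hat W).
\]
By Theorem~\ref{theo:loss}, $n\nabla\log\cZ(\hat W)\approx2\alpha\hat W\nabla\eta_2(Q(\hat W))$. Almost surely $\|X\|_\op=O(\sqrt d)$, by \eqref{eq:side} and the bound $\mathbb P(\|G\|_\op>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$ for $x\ge0$ \cite[Theorem~II.13]{DS01}. As $\nabla\eta_1$ is bounded and Lipschitz, replacing $\rho$ by $1$ changes the first term by $O(|\rho-1|\sqrt d)$ in Frobenius norm. Now \eqref{eq:fixed} gives $\nabla\log\cL(\hat W)\approx0$, which is \eqref{eq:stationary}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:GD}}\label{app:GD}

\begin{proof}
We show by induction that
\[
W^t\approx b_t(\Psi U^1,\dots,\Psi U^{t-1},V),\qquad U^t\approx a_t(\Phi W^1,\dots,\Phi W^t).
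\]
Assume this for $W^1,\dots,W^t$ and $U^1,\dots,U^{t-1}$, together with $(U^*,U^1,\dots,U^{t-1})\Rightarrow(\su^*,\su_1,\dots,\su_{t-1})$. For $t=1$ these hypotheses reduce to $W^1=V$ and \eqref{eq:side}. Lemma~\ref{lem:rule}(b), with $U=(U^0,\dots,U^{t-1})$ and $\phi=b_t$, gives
\[
(W^*,W^1,\dots,W^t)\Rightarrow(\sw^*,\sw_1,\dots,\sw_t),\qquad
\frac{XW^t}{\sqrt n}\approx\Phi W^t+\sum_{s<t}U^sB_{ts}^\top.
\]
Applying $\nabla\eta_1$ proves the claim for $U^t$. Lemma~\ref{lem:rule}(a), with $W=(W^1,\dots,W^t)$ and $\phi=a_t$, then gives
\[
(U^*,U^1,\dots,U^t)\Rightarrow(\su^*,\su_1,\dots,\su_t),\qquad
\frac{X^\top U^t}{\sqrt n}\approx\Psi U^t+\sum_{s\le t}W^sC_{ts}^\top.
\]
Since $Q(W^t)\to\E[\sw_t\sw_t^\top]$, substituting into \eqref{eq:GD} proves the claim for $W^{t+1}$. This closes the induction and proves the first statement. The second follows from the exchange of limits in Step~1 of Appendix~\ref{app:main}.
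\end{proof}

\end{document}
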